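# The Limits of Reduce-and-Solve for MAX-NAE-$k$-SAT

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to approximate MAX-NAE-$k$-SAT is to remove some of the $n$ variables in polynomial time and hand the rest to a solver. Liu's algorithm ReduceSolve removes a $\Theta(\epsilon/k)$ fraction of the variables while losing $\epsilon$ in the performance ratio. We study how far this trade-off can be improved. Assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and allowing repeated clauses, we prove:

- For arbitrary polynomial-time reductions that output one instance of the same problem and lift its approximate solutions, the largest removable fraction is $\Theta(\epsilon)$. The constants do not depend on $k\ge2$, and the same holds for MAX-$k$-SAT.
- For polynomial-time reductions that output one partial assignment, the largest removable fraction is $(1+o(1))\epsilon$ as $\epsilon\to0$, for every $k\ge 2$. For MAX-$k$-SAT it is $(2+o(1))\epsilon$.
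- For MAX-NAE-$k$-SAT with $k\ge4$, a partial assignment that is computed in polynomial time and leaves $\beta n$ variables free cannot guarantee any constant ratio above $7/8+\beta^3/8$. This holds even if all clauses have length $4$, where $7/8+\beta^4/8-o(1)$ is attainable in expectation.

Thus ReduceSolve can be improved by a factor of order $k$ and no further within its class. For fixing variables at small loss, Liu's "curse of NAE" is a factor of exactly two.

## 1 Introduction

MAX-NAE-$k$-SAT contains MAX-CUT, so a performance ratio of $1-\epsilon$ is $\mathsf{NP}$-hard to reach for small $\epsilon$. Liu's algorithm ReduceSolve [Liu18] reaches it in two stages. A polynomial-time stage removes a $\Theta(\epsilon/k)$ fraction of the variables, and an exact solver handles what is left. The first stage works with any solver, so its efficiency is a question in its own right.

For MAX-SAT, Escoffier, Paschos and Tourniaire [EPT14] dispose of a $2\epsilon$ fraction of the variables. Liu observes that their variable splitting fails under the not-all-equal (NAE) predicate, calls this the *curse of NAE*, and suggests that the NAE problem may be harder to approximate. This raises two questions. How many variables can be removed at loss $\epsilon$? Does NAE really lower that number?

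One might hope for much more than a linear dependence on $\epsilon$. For fixed $k$, random sampling saves $\Omega(\epsilon\log(1/\epsilon))$ in the exponent of exhaustive search [BGL+25], and the polynomial method saves nearly $\epsilon^{1/3}$ [ACW20]. A reduction with such savings would speed up every solver. The Gap Exponential Time Hypothesis would exclude it, simply by iteration. However, subexponential algorithms for sparse 3-SAT have recently been announced (see [SS26]), so we avoid exponential-time hypotheses and assume only $\mathsf{NP}\not\subseteq\mathsf{BPP}$.

Our first result is that the linear dependence is optimal (Theorem 4). The reduction may rewrite the formula in any way and may post-process the answer, provided that it lifts approximate solutions. If it removed $C_0\epsilon n$ variables for a large constant $C_0$, iteration would shrink an instance by a huge factor at a small loss. We show how to repair that loss with a smaller blow-up. Alternating the two steps solves an $\mathsf{NP}$-hard problem.

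The randomized form of ReduceSolve commits to a partial assignment that does not depend on the solver's answer. For such algorithms we find the leading constant, which is $1$ with NAE and $2$ without it (Theorem 5). For $k\ge4$ we also give an explicit bound at every ratio above $7/8$ (Theorem 6).

**Figure 1.** The fraction of variables removed in polynomial time for MAX-NAE-$k$-SAT. The last column assumes $\mathsf{NP}\not\subseteq\mathsf{BPP}$. In the second row, $\gamma>0$ is arbitrary and $\epsilon$ is small in terms of $\gamma$.

| Type of reduction | [Liu18] | Attainable | Impossible |
|---|---|---|---|
| Any that lifts approximate solutions, small loss $\epsilon$ | $\Theta(\epsilon/k)$ | $4\epsilon/3$ | $C_0\epsilon$ |
| Partial assignment, small loss $\epsilon$ | $\Theta(\epsilon/k)$ | $\epsilon$ | $(1+\gamma)\epsilon$ |
| Partial assignment, all lengths $4$, ratio $0.9$ | $0.047$ | $0.331$ | $0.416$ |

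Two gaps remain. The constant $C_0$ comes from PCP machinery and is very large, and we do not decide between $\beta^3$ and $\beta^4$.

We define the reductions in §2. In §3 we review earlier work and derive the attainable bounds. The lower bound for general reductions is in §4, and the two lower bounds for partial assignments are in §5.

## 2 Notations

An *instance* $F$ is a list of $m$ clauses over $n$ Boolean variables, with repetitions allowed. It is a *$k$-instance* if every clause has at most $k$ literals. In MAX-$k$-SAT a clause is satisfied if it has a true literal. In MAX-NAE-$k$-SAT it needs both a true and a false literal. We write MAX-(NAE-)$k$-SAT in statements that cover both problems.

Clauses that are always or never satisfied are deleted. Let $s_F(x)$ be the number of clauses satisfied by an assignment $x$, and let $\mathrm{opt}(F)=\max_x s_F(x)$. Then $\mathrm{opt}(F)\ge m/2$. The *ratio* of $x$ is $r_F(x)=s_F(x)/\mathrm{opt}(F)$, or $1$ if $F$ is empty. Its *deficit* is $\mathrm{opt}(F)-s_F(x)$. Under NAE, complementing $x$ does not change $s_F(x)$.

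Parameters such as $\alpha,\beta,\gamma,\epsilon$ are rational constants, and polynomial running times may depend on them and on $k$.

**Definition 2.1.** An *$(\alpha,\epsilon)$-shrinking* is a randomized polynomial-time algorithm that maps a $k$-instance $F$ on $n$ variables to

- a $k$-instance $F'$ on at most $(1-\alpha)n+O(1)$ variables, and
- a circuit $L$ taking assignments of $F'$ to assignments of $F$,

such that the *loss* $\ell=\max_y\big(r_{F'}(y)-r_F(L(y))\big)$ has expectation at most $\epsilon$.

Taking $y$ optimal shows that $\ell\ge0$.

**Definition 2.2.** An *$(\alpha,\epsilon)$-restriction* is a randomized polynomial-time algorithm that assigns values to at least $\lfloor\alpha n\rfloor$ variables of $F$, such that the *loss* $\ell=1-\max_x r_F(x)$ has expectation at most $\epsilon$. Here $x$ ranges over the extensions of the partial assignment.

A restriction gives a shrinking with the same parameters, by substituting the values into $F$. Under NAE, write the constants $0,1$ as $z,\bar z$ for one new variable $z$, and let $L$ complement its input when $z=1$. Deleting $b$ always-satisfied clauses does no harm, since $(s+b)/(o+b)\ge s/o$ for $s\le o$. Hence $r_F(L(y))\ge(1-\ell)\,r_{F'}(y)$. The same argument applies when variables are replaced by literals instead of constants.

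The *conjugate pair* of an NAE clause $\{l,l'\}$ consists of the disjunctions $l\vee l'$ and $\bar l\vee\bar l'$. Replacing every clause of an NAE 2-instance by its conjugate pair gives a MAX-2-SAT instance in which $x$ has value $m+s_F(x)$. In particular, deficits are unchanged.

## 3 Related Work and Generalizations

### 3.1 Removing Variables

**Theorem 1 ([Liu18]).** ReduceSolve attains ratio $1-\epsilon$ for MAX-NAE-$k$-SAT with one call to an exact solver on $(1-2\epsilon\xi')^{1/k}n+o(n)$ variables. Here $\xi'\in[1/2,1)$ depends on $k$ and the average clause length.

ReduceSolve deletes variables of low occurrence together with their clauses. Its randomized form gives them random values, so it is a restriction. One can also choose these values after the solver returns, so as to satisfy half of the $e$ deleted clauses. That form is a shrinking with loss at most $e/(2\,\mathrm{opt}(F))$.

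The factor $k$ can be avoided by keeping the affected clauses. The argument adapts the witness counting of [EPT14].

**Lemma 3.1.** Let $k\ge2$.

(a) MAX-NAE-$k$-SAT has an $(\alpha,\alpha)$-restriction, and MAX-$k$-SAT has an $(\alpha,\alpha/2)$-restriction.

(b) For $\alpha\le2/3$, they have an $(\alpha,3\alpha/4)$-shrinking and an $(\alpha,3\alpha/8)$-shrinking respectively.

(c) On NAE instances whose clauses all have length $4$, the restriction in (a) has expected loss at most $(1-\beta^4)/8+o(1)$, where $\beta=1-\alpha$.

*Proof.* Let $x^*$ be optimal. Each clause satisfied by $x^*$ is witnessed by one literal, or by two under NAE. So a random assignment that differs from $x^*$ at each variable with probability at most $p$ has expected ratio at least $1-p$, or $1-2p$ under NAE.

For (a), give random values to $\lfloor\alpha n\rfloor$ random variables and extend by $x^*$. Then $p\le\alpha/2$.

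For (b), choose $\lfloor\alpha n/2\rfloor$ disjoint random triples. Replace the members of each triple by independent random literals of one new variable. Setting that variable to agree with $x^*$ on a majority of the triple makes each member wrong with probability $1/4$. Then $p\le 3\alpha/8$.

For (c), up to $o(1)$ in total variation, the four variables of a clause are wrong independently with probability $p=(1-\beta)/2$. A clause with one or three true literals breaks with probability $p(1-p)^3+p^3(1-p)=(1-\beta^4)/8$. A clause with two true literals breaks with probability $2p^2(1-p)^2$, which is no larger. ∎

### 3.2 Lower Bounds for Preprocessing

Definition 2.1 is modeled on the shrinking transformations of Fellows, Kulik, Rosamond and Shachnai [FKRS12] and the lossy kernels of Lokshtanov, Panolan, Ramanujan and Saurabh [LPRS17], with $n$ as the parameter. The lower bounds of [LPRS17], and those for exact compression of Max CSP [JW20], concern polynomial bounds on the bit size. They do not detect a constant factor in the number of variables.

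Alternating a size reduction with a parameter reduction is an idea from exact kernelization [CFM11]. Finding parts of an exact $\mathsf{NP}$ witness, or a string close to one, is known to be hard [GHLP99, FLN00]. We know of no earlier tight bound on $\alpha$ in terms of $\epsilon$ in either of our models.

### 3.3 Probabilistically Checkable Proofs

A *constraint graph* has a constraint on each edge, relating the labels of its endpoints. Its size is the number of vertices plus edges. For a labeling $\sigma$, let $\mathrm{unsat}(\sigma)$ be the fraction of violated edges.

**Theorem 2 ([Din07]).** There is an alphabet $\Sigma_0$ such that for every finite alphabet $\Sigma$ there are $a_\Sigma>0$ and a polynomial-time map from constraint graphs $G$ over $\Sigma$ to constraint graphs $G'$ over $\Sigma_0$ with the following properties.

- The size grows by at most a constant factor, depending on $\Sigma$.
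- If $G$ is satisfiable, so is $G'$.
- From any labeling $\sigma'$ of $G'$ one can compute in polynomial time a labeling $\sigma$ of $G$ with $\mathrm{unsat}(\sigma')\ge\min(2\,\mathrm{unsat}(\sigma),a_\Sigma)$.

Dinur phrases the last item for optimal labelings, but her proof establishes it as stated here. Each step decodes an arbitrary labeling, by plurality vote for preprocessing and powering, and by nearest codeword for composition.

**Theorem 3 ([ALM+98, Raz98, Hås01]).**

(a) For some $\kappa>0$, a polynomial-time map takes satisfiable CNFs to satisfiable 3-CNFs, and takes unsatisfiable CNFs to 3-CNFs in which every assignment falsifies at least a $\kappa$ fraction of the clauses.

(b) For every $\sigma>0$, it is $\mathsf{NP}$-hard to distinguish satisfiable biregular projection games from those of value at most $\sigma$, over alphabets depending only on $\sigma$.

(c) Approximating MAX-CUT within any constant above $16/17$ is $\mathsf{NP}$-hard.

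We pass from disjunctions to NAE clauses by a standard gadget, recalled in Appendix A.

**Lemma 3.2.** Let $C$ be a disjunction of $j\ge1$ literals on distinct variables, and let $z$ be another variable. There is an NAE 2-instance $\Gamma(C)$ with at most $3j$ clauses, on these variables and at most $j$ private ones, with the following property. When $z=0$, the best setting of the private variables has deficit $0$ if $C$ is true, and deficit at least $1$ if $C$ is false.

## 4 A Lower Bound for All Shrinkings

We want to repair the loss of a shrinking with Theorem 2. That theorem needs satisfiable instances, whereas the optimum of a shrunken instance may violate a constant fraction of the clauses. Bafna and Vyas [BV19] restore perfect completeness with a superconstant number of extra queries, but we can afford only a constant-factor blow-up. We therefore create a limited number of *slots*, each of which can excuse one clause, and connect clauses to slots by a concentrator [Pin73].

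**Lemma 4.1.** For every $\gamma\in(0,1)$ there is $d$ with the following property. Given positive integers $M$ and $q\ge\gamma M$, one can construct in time $\mathrm{poly}(M,q)$ a bipartite graph with $M$ left vertices, $q$ right vertices and maximum degree at most $d$, in which every set of at most $(1-\gamma)q$ left vertices can be matched into the right side.

This is a standard consequence of expansion; see Appendix A. The next lemma reduces any accuracy $\eta$ to one fixed accuracy $g$, at linear cost in the number of variables.

**Lemma 4.2.** There is an absolute constant $g\in(0,1)$ such that for every $\eta\in(0,1)$ there are an integer $K=K(\eta)$ and a randomized polynomial-time algorithm with the following property. Given an NAE instance $F$ on $n$ variables, with clauses of any lengths, it outputs at most $K$ NAE 2-instances, each with at most $Kn$ variables and $Kn$ clauses. With probability at least $3/4$, any assignments of ratio at least $1-g$ to all of them are decoded in polynomial time to an assignment of $F$ of ratio at least $1-\eta$.

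*Proof.* Choose $\gamma\le\eta/16$ with $1/\gamma$ an integer, and choose $k_0$ with $2(1-\gamma)^{k_0}\le\gamma$. Let $F_0$ consist of the $m_0$ clauses of length at most $k_0$. Let $v$ be the smallest fraction of $F_0$ that an assignment can violate. If $F_0$ is empty, go to Step 5 with any assignment.

*Step 1: sampling.* Draw $M=2n/\gamma^2$ clauses of $F_0$ independently and uniformly. By Hoeffding's inequality, except with probability $2^{n+1}e^{-4n}\le1/4$, every assignment violates the same fraction of the sample as of $F_0$, up to $\pm\gamma$. Assume this from now on.

*Step 2: excusing clauses.* For each $q=i\gamma M$ with $1\le i\le1/\gamma+4$, we build a constraint graph $G_q$. Its vertices are the $n$ variables, the $M$ sampled clauses and $q$ slots. Each clause is joined to its variables, and clauses are joined to slots by the graph of Lemma 4.1. The labels are as follows.

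- A variable is labeled by a bit.
- A slot is labeled by one of its neighboring clauses, or left blank.
- A clause is labeled either by a satisfying assignment of its variables or by one of its neighboring slots.

A clause–variable edge is violated if the clause carries an assignment that disagrees with the variable. A clause–slot edge is violated if the clause names the slot and the slot does not name the clause. All labels can be encoded in one alphabet $\Sigma$ depending only on $\gamma$. The graph has size $O_\gamma(n)$ and at most $(k_0+d)M$ edges.

Consider the value of $q$ with $(v+3\gamma)M\le q<(v+4\gamma)M$. Some assignment violates at most $(v+\gamma)M\le(1-\gamma)q$ sampled clauses. Matching those clauses to slots shows that $G_q$ is satisfiable.

Conversely, take a labeling that violates at most $\gamma M$ edges. A sampled clause violated by its bits either touches a violated edge or is named by a slot. There are at most $\gamma M+q$ such clauses. So the bits violate at most a $v+6\gamma$ fraction of $F_0$.

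*Step 3: amplification.* Put $a_0=a_{\Sigma_0}$, which we may assume is at most $1$, and put $\tau=\gamma/(k_0+d)$. Choose $j$ with $2^{j-1}\min(\tau,a_\Sigma)\ge a_0$. Apply Theorem 2 to each $G_q$ a total of $j$ times. The result $G'_q$ has size $O_\gamma(n)$ and is satisfiable if $G_q$ is. A labeling $\sigma'$ of it decodes to a labeling $\sigma$ of $G_q$ with
$$\mathrm{unsat}(\sigma')\ge\min\big(2^j\,\mathrm{unsat}(\sigma),\ 2^{j-1}a_\Sigma,\ a_0\big).$$
So if $\mathrm{unsat}(\sigma')<a_0$, then $\mathrm{unsat}(\sigma)<\tau$, and $\sigma$ violates at most $\gamma M$ edges.

*Step 4: back to 2-instances.* Encode the labels of $G'_q$ through a surjection $\{0,1\}^b\to\Sigma_0$. Each edge constraint becomes at most $4^b$ disjunctions of length at most $2b$. Replace them by the gadgets of Lemma 3.2, with a common variable $z$. The resulting instances $H_q$ are the output.

If $G'_q$ has $E$ edges, then $\mathrm{opt}(H_q)\le6b4^bE$. Set $g=a_0/(7b4^b)$, which does not depend on $\eta$. When $G'_q$ is satisfiable, all gadgets can be optimal at once. An assignment of ratio at least $1-g$, complemented if necessary so that $z=0$, then falsifies fewer than $a_0E$ disjunctions. It therefore gives a labeling with $\mathrm{unsat}<a_0$.

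*Step 5: long clauses.* Decode for every $q$ and keep the assignment that is best on $F_0$. It violates at most $(v+6\gamma)m_0$ clauses of $F_0$. Now flip each bit independently with probability $\gamma$. A satisfied clause breaks with probability at most $2\gamma$. A clause longer than $k_0$ ends up violated with probability at most $2(1-\gamma)^{k_0}\le\gamma$.

The method of conditional expectations thus finds an assignment that violates at most $vm_0+8\gamma m$ clauses of $F$. Every assignment violates at least $vm_0$ clauses. So the deficit is at most $8\gamma m\le16\gamma\,\mathrm{opt}(F)\le\eta\,\mathrm{opt}(F)$. ∎

Fix the absolute constants
$$\eta=g/6,\qquad K=K(\eta),\qquad C_0=8\ln(4K)/\eta,$$
and an integer $J$ with $0.6^J\le1/(10K)$. Algorithm 1 combines Lemma 4.2 with a hypothetical $(\alpha,\epsilon)$-shrinking. It uses $t=\lfloor\eta/(4\epsilon)\rfloor$ and a sufficiently large constant $n_0$.

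> **Algorithm 1: ShrinkAmplify**
>
> **Input:** NAE 2-instance $F$ on $n$ variables. **Output:** an assignment of $F$.
>
> 1. If $n<n_0$, return an optimal assignment by exhaustive search.
> 2. Repeat $J$ times:
>    - (a) Apply the shrinking $t$ times in succession, starting from $F$, to get $F_t$.
>    - (b) Apply Lemma 4.2 to $F_t$ with accuracy $\eta$.
>    - (c) Run ShrinkAmplify on each resulting 2-instance.
>    - (d) Decode the answers to an assignment of $F_t$, and lift it to $F$.
> 3. Return the best assignment found.

**Theorem 4 (Result on Shrinkings).** Let $k\ge2$, $\epsilon>0$ and $C_0\epsilon\le\alpha\le1$. If MAX-(NAE-)$k$-SAT has an $(\alpha,\epsilon)$-shrinking, then $\mathsf{NP}\subseteq\mathsf{BPP}$.

*Proof.* Consider the NAE problem first. Since $\epsilon\le1/C_0\le\eta/8$, we have $t\ge\eta/(8\epsilon)$. Hence
$$(1-\alpha)^t\le e^{-\alpha t}\le\frac1{4K}.$$
For $n\ge n_0$, the instance $F_t$ has at most $n/(4K)+O(1)\le n/(2K)$ variables. Every recursive call therefore has at most $n/2$ variables and at most $n/2$ clauses.

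The recursion tree has branching at most $JK$ and depth at most $\log_2 n$, so it has polynomially many nodes. Each node takes polynomial time, because $t$ is constant.

We show by induction on $n$ that the output has ratio at least $1-g$, except with probability $1/(10K)$. One repetition can go wrong in three ways.

- The $t$ losses sum to more than $\eta$. They are nonnegative and their sum has expectation at most $\eta/4$, so this has probability at most $1/4$.
- The construction of Lemma 4.2 fails. This has probability at most $1/4$.
- One of the at most $K$ recursive calls fails. This has probability at most $1/10$.

Otherwise the assignment of $F_t$ has ratio at least $1-\eta$, and its lift has ratio at least $1-2\eta=1-g/3$. All $J$ repetitions fail with probability at most $0.6^J$, which completes the induction.

So MAX-NAE-2-SAT has a randomized polynomial-time $(1-g)$-approximation, whose error probability can be lowered by repetition. Combining it with Lemma 4.2 at accuracy $1/20$ approximates MAX-CUT within $0.95>16/17$. Theorem 3(c) gives $\mathsf{NP}\subseteq\mathsf{BPP}$.

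For MAX-$k$-SAT, change Step 2(a) in two places. Before shrinking, replace the clauses of $F$ by conjugate pairs. Deficits are unchanged and the optimum at most triples, so ratio $1-g/3$ for the new instance gives ratio $1-g$ for $F$. After shrinking, add one common new variable $z$ to every clause. With $z=0$, the resulting NAE instance has the same values as $F_t$. The rest of the proof is identical. ∎

**Remark 4.3.** Suppose the loss is at most $\epsilon$ only with inverse polynomial probability. This covers reductions that output polynomially many candidates, one of which is good. Taking $J$ polynomial, the same proof solves $\mathsf{NP}$ in randomized time $n^{O(\log n)}$.

**Remark 4.4.** Theorem 4 has no analogue with a constant independent of $k$ if only optimal assignments of $F'$ are required to lift. Let $\gamma=2^{-j}$, and take $k_0$ as in Lemma 4.2. Split the variables into blocks of size $2^j-1$, and confine each block to a random coset of the Hamming code. Passing to message bits removes at least $j\gamma n-O(1)$ variables. The allowed point nearest to an optimum differs from it at each variable with probability at most $\gamma$.

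A clause of length at most $k_0$ now depends on at most $k_0/\gamma$ message bits. Forbid each of its violating patterns by one clause, adding $z$ under NAE. An optimal assignment of the new instance, followed by Step 5 of Lemma 4.2, has expected ratio $1-O(\gamma)$. So for $k>k_0/\gamma$, such reductions remove an $\Omega(\epsilon\log(1/\epsilon))$ fraction at loss $\epsilon=\Theta(\gamma)$.

## 5 Lower Bounds for Restrictions

In this section we identify bits with signs $\pm1$ and use the Fourier expansion on the cube. Let $T_\rho$ be the operator that multiplies the coefficient $\hat f(S)$ by $\rho^{|S|}$. If $|f|\le1$, $\mathbb E|f|\le\mu$ and $0\le\rho\le1$, the hypercontractive inequality [O'D14, Chapter 9] gives
$$\sum_S\rho^{|S|}\hat f(S)^2\le\|f\|_{1+\rho}^2\le\mu^{2/(1+\rho)}.\tag{1}$$

### 5.1 The Leading Constant

To match Lemma 3.1(a), an instance needs two properties. Half of the fixed values must be wrong, and almost every clause containing a wrong variable must break. We get the second from the noisy cube, familiar from the MAX-CUT test of [KKMO07]. Each coordinate of that cube defines an optimal cut. We get the first by letting a small $\mathsf{NP}$-hard subformula select the correct coordinate.

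Fix $0<\gamma\le1/10$ and put $\rho=1-\gamma$. Choose $\mu_0>0$ such that $\mu^{2/(1+\rho)}\le\gamma\mu$ for all $\mu\le\mu_0$. Set
$$R=2\left\lceil\frac{6}{\gamma^3\sqrt\alpha}\right\rceil,\qquad\theta=\frac{30R\alpha}{\gamma}.$$
Since $\theta=O_\gamma(\sqrt\alpha)$, every sufficiently small $\alpha$ satisfies
$$\theta<\kappa\quad\text{and}\quad\theta+\alpha/\gamma\le\mu_0.\tag{2}$$

Let $\psi_1,\dots,\psi_R$ be 3-CNFs on disjoint variables. Suppose that $\psi_s$ is satisfiable for one unknown index $s$, and that every assignment falsifies at least a $\kappa$ fraction of each other $\psi_i$. We build a weighted NAE 2-instance $F$ from three parts.

*Cube.* There are variables $x_{y,j}$ for $y\in\{\pm1\}^R$ and $j\in[N]$. Choose $y,j,j'$ uniformly, and obtain $y'$ by negating each coordinate of $y$ independently with probability $(1+\rho)/2$. The clause $\{x_{y,j},x_{y',j'}\}$ gets the probability of this choice as its weight. A clause joining a variable to itself is never satisfied and is dropped.

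*Ties.* There is a variable $h_y$ for each $y$. The clauses $\{x_{y,j},\bar h_y\}$, which ask that $x_{y,j}=h_y$, share a total weight of $\gamma$ equally.

*Core.* There are variables $b_1,\dots,b_{R-1}$, and we set $b_0$ to false and $b_R$ to true. Call $i$ *active* if $b_{i-1}$ is false and $b_i$ is true. Some index is always active. For each $i$, form two groups of disjunctions:
$$\{b_{i-1}\vee\bar b_i\vee C: C\in\psi_i\},\qquad\{b_{i-1}\vee\bar b_i\vee(h_y=y_i):y\in\{\pm1\}^R\}.$$
Replace each disjunction of a group $\Phi$ by its gadget from Lemma 3.2, with a common $z$. Give each gadget clause the weight $\gamma/(30R|\Phi|)$. A gadget has at most $15$ clauses, so the core weighs at most $\gamma$.

Choose a polynomially bounded $N$ such that the number of variables outside the cube is at most $\gamma\alpha2^RN-1$. The weights have a polynomially bounded common denominator, so they can be realized by repeating clauses. The total weight is at most $1+2\gamma$.

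**Lemma 5.1.** Assume (2). Take an assignment of $F$ in which $z$ is false, and let $\mu$ be the fraction of cube variables with $x_{y,j}\ne y_s$. Its deficit is at least $\min(\alpha,\,2(1-2\gamma)\mu)$.

*Proof.* Put $X(y)=\mathbb E_j\,x_{y,j}$. The cube has value $\frac12-\frac12\langle X,T_{-\rho}X\rangle$. This is at most $(1+\rho)/2$, with equality for $X(y)=y_s$.

Making $s$ the only active index, satisfying $\psi_s$ and setting $x_{y,j}=h_y=y_s$ lets the cube, every tie and every gadget be optimal at once. So the deficit of any assignment is the sum of the nonnegative deficits of these pieces.

Suppose the deficit is at most $\alpha$. Then at most a $\theta$ fraction of each group is false. Since $\theta<\kappa$, no index other than $s$ is active, so $s$ is active. Hence $h_y\neq y_s$ for at most a $\theta$ fraction of the points $y$. At most an $\alpha/\gamma$ fraction of the ties is violated. By (2), $\mu\le\mu_0$.

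Write $X(y)=y_s-2u(y)$, where $y_su(y)\in[0,1]$ has mean $\mu$. By (1), the deficit of the cube is
$$2\rho\mu+2\langle u,T_{-\rho}u\rangle\ \ge\ 2\rho\mu-2\mu^{2/(1+\rho)}\ \ge\ 2(1-2\gamma)\mu.\qquad∎$$

**Lemma 5.2.** Assume (2). From a partial assignment to at least $\lfloor\alpha n\rfloor$ variables of $F$, one can compute in polynomial time a set $\Lambda\subseteq[R]$ of size at most $3/(\gamma^2\sqrt\alpha)$ with the following property. If $s\notin\Lambda$, then every extension has deficit at least $(1-2\gamma)^2\alpha$.

*Proof.* By the choice of $N$, at least a $(1-\gamma)\alpha$ fraction of the cube variables is fixed. After releasing some, we may assume that this fraction $a$ lies in $[(1-\gamma)\alpha,\alpha]$.

Let $f(y)$ be the average over $j$ of the value given to $x_{y,j}$, counting free variables as $0$. Put
$$\Lambda=\{i:|\hat f(\{i\})|\ge\gamma\alpha\}.$$
Inequality (1) with parameter $1/3$ gives $\sum_i\hat f(\{i\})^2\le3\alpha^{3/2}$, which bounds $|\Lambda|$.

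Any extension, and also its complement, disagrees with $y_s$ on at least an $(a-|\hat f(\{s\})|)/2$ fraction of the cube variables. If $s\notin\Lambda$, this is at least $(1-2\gamma)\alpha/2$. Apply Lemma 5.1 to whichever of the two assignments makes $z$ false. ∎

**Theorem 5 (Result on Small Loss).** For every $\gamma\in(0,1/10]$ there is $\alpha_0>0$ such that the following holds for all $0<\alpha\le\alpha_0$ and $k\ge2$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, MAX-NAE-$k$-SAT has no $(\alpha,(1-7\gamma)\alpha)$-restriction, and MAX-$k$-SAT has no $(\alpha,(1-7\gamma)\alpha/2)$-restriction.

*Proof.* Choose $\alpha_0$ so that (2) holds for all $\alpha\le\alpha_0$. Run the supposed NAE restriction on $F$ and compute $\Lambda$. If $s\notin\Lambda$, the loss is at least
$$\frac{(1-2\gamma)^2\alpha}{1+2\gamma}\ge(1-6\gamma)\alpha.$$
Markov's inequality then gives $\Pr[s\in\Lambda]\ge\gamma$. For MAX-$k$-SAT, first pass to conjugate pairs. Deficits are unchanged and the optimum is at most $2(1+2\gamma)$, so the same conclusion follows.

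Repeat polynomially many times, and keep the indices that appear in at least a $\gamma/2$ fraction of the sets $\Lambda$. At most $6/(\gamma^3\sqrt\alpha)\le R/2$ indices are kept. The index $s$ is among them except with exponentially small probability.

We finish with a standard pruning argument. Let $\varphi$ be a CNF with exactly one satisfying assignment. Maintain at most $R/2$ distinct prefixes of equal length, one of which extends to that assignment. Extend each prefix by one bit in both ways and substitute it into $\varphi$. Pad the list to $R$ formulas with unsatisfiable ones, and apply Theorem 3(a) to each.

The resulting formulas $\psi_1,\dots,\psi_R$ meet our assumption, so we can prune back to $R/2$ prefixes. Continuing in this way finds the satisfying assignment in randomized polynomial time. By the theorem of Valiant and Vazirani [VV86], such an algorithm for uniquely satisfiable formulas implies $\mathsf{NP}=\mathsf{RP}$. ∎

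Releasing variables never increases the loss. So Theorem 5 and Lemma 3.1(a) together show that, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the best fraction at loss $\epsilon\to0$ is $(1+o(1))\epsilon$ with NAE and $(2+o(1))\epsilon$ without it.

### 5.2 All Performance Ratios for $k\ge4$

We now adapt Håstad's parity test [Hås01] so that three of its four queries are nearly independent. Few constraints then lie entirely among the free variables, and any advantage on the others can be decoded from the fixed variables.

Fix $0<\gamma\le1/8$. Take a projection game from Theorem 3(b) with $\sigma=\gamma^3/8$. Its sides are $U$ and $V$, and each edge carries a map $\pi$ from the labels of its $V$-end to the labels of its $U$-end.

Replace $V$ by $V^D$, where $D=\lceil\gamma^{-2}\rceil$. A tuple is labeled by a tuple of labels. A random edge at a tuple picks a random coordinate and a random edge at that coordinate. This preserves satisfiability. It does not increase the value, as one sees by fixing the other coordinates. For every $t:U\to[0,1]$, the average $\bar t(v)$ of $t$ over the edges at $v$ is a mean of $D$ independent terms, so
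$$\mathbb E_v\,|\bar t(v)-\mathbb Et|\le D^{-1/2}\le\gamma.\tag{3}$$
From now on $V$ denotes the new side, and $\Sigma_U,\Sigma_V$ denote the alphabets.

The variables form four parts. Parts 1 and 2 each contain a table indexed by $\{\pm1\}^{\Sigma_U}$ for every $u\in U$. Parts 3 and 4 each contain a table indexed by $\{\pm1\}^{\Sigma_V}$ for every $v\in V$. Tables are folded, meaning that opposite indices hold opposite literals of one variable.

Replicate the variables, equally often within each part, so that the parts have sizes $n/3,\,n/3,\,n/6,\,n/6$. Every query reads an independent random copy. The test is as follows.

1. Choose $v$ and two independent edges at $v$, with ends $u_1,u_2$ and maps $\pi_1,\pi_2$.
2. Choose $y_1,y_2\in\{\pm1\}^{\Sigma_U}$ and $x\in\{\pm1\}^{\Sigma_V}$ uniformly. Obtain $x'$ from the pointwise product $x\cdot(y_1\circ\pi_1)\cdot(y_2\circ\pi_2)$ by negating each coordinate independently with probability $\gamma$.
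3. Query $(u_1,y_1),(u_2,y_2),(v,x),(v,x')$ in parts 1, 2, 3, 4 respectively.

For each outcome, with multiplicity proportional to its probability, include the four NAE clauses obtained by negating exactly one of the four queried literals. All four clauses are satisfied if the product of the literals is $1$, and exactly three otherwise.

So an assignment whose expected product is $a$ satisfies a $7/8+a/8$ fraction of the clauses. If the game is satisfiable, the long codes of a satisfying labeling give $a=1-2\gamma$, and hence $\mathrm{opt}\ge(1-\gamma/4)m$.

**Lemma 5.3.** Suppose a partial assignment leaves at most $\beta n$ variables free and has an extension with $a\ge\beta^3+6\gamma$. From the partial assignment alone, one can certify in polynomial time that the game has value at least $\gamma^3/4$.

*Proof.* Write the extension as the sum of a *fixed component*, which is $0$ on free variables, and a *free component*, which is $0$ on fixed variables. After averaging over copies, each component of each table is an odd function with values in $[-1,1]$. Accordingly, $a$ is a sum of $16$ terms.

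Let $\beta_i$ be the free fraction of part $i$, and let $t_i$ give the free fraction of each of its tables. For $j\in\{3,4\}$, queries $1$, $2$ and $j$ are independent given $v$. By (3), the term with four free components is at most
$$\mathbb E_v\,\bar t_1(v)\,\bar t_2(v)\,t_j(v)\le\beta_1\beta_2\beta_j+2\gamma.$$
Average this over $j$. The numbers $\beta_1$, $\beta_2$ and $(\beta_3+\beta_4)/2$ have mean at most $\beta$, so the AM–GM inequality bounds the term by $\beta^3+2\gamma$.

One of the other $15$ terms is therefore at least $\gamma/4$. Call its components $A^1,A^2,B^3,B^4$. Its Fourier expansion is
$$\mathbb E\sum_{S\subseteq\Sigma_V}(1-2\gamma)^{|S|}\,\hat B^3_v(S)\,\hat B^4_v(S)\,\hat A^1_{u_1}(\pi_1^\oplus S)\,\hat A^2_{u_2}(\pi_2^\oplus S),$$
where $\pi^\oplus S$ is the set of labels with an odd number of preimages in $S$. Only sets of odd size contribute, and for these $\pi^\oplus S$ is nonempty.

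Choose $A\in\{A^1,A^2\}$ and $B\in\{B^3,B^4\}$ so that at least one of them is a fixed component. Bound the coefficient of the other $A$-table by $1$. Eliminate the other $B$-table by the Cauchy–Schwarz inequality and Parseval's identity. Since $(1-2\gamma)^{2|S|}\le1/(4\gamma|S|)$, we get, for a random edge $(u,v,\pi)$,
$$\mathbb E\sum_{|S|\text{ odd}}\frac{\hat B_v(S)^2\,\hat A_u(\pi^\oplus S)^2}{|S|}\ \ge\ 4\gamma\left(\frac\gamma4\right)^2=\frac{\gamma^3}4.\tag{4}$$

Each table defines a random label: choose a set with probability equal to its squared coefficient, and then a uniform element of that set. With the remaining probability, use a default label. If $v$ chooses $S$ and $u$ chooses $\pi^\oplus S$, their edge is satisfied with probability at least $1/|S|$. By (4), the random labelings from $A$ and $B$ have expected value at least $\gamma^3/4$.

One of these two random labelings depends only on the partial assignment. Its best response on the other side has at least the same value, and can be computed vertex by vertex. So we compute the best-response value for the fixed component of each of the four parts. Each of these numbers is a lower bound on the value of the game, and one of them is at least $\gamma^3/4$. ∎

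**Theorem 6 (Result on All Ratios).** Let $\beta\in[0,1]$ and $\gamma>0$. Suppose a randomized polynomial-time algorithm, given an NAE instance whose clauses all have length $4$, outputs with at least inverse polynomial probability a partial assignment that leaves at most $\beta n$ variables free and has an extension of ratio at least
$$\frac78+\frac{\beta^3}8+\gamma.$$
Then $\mathsf{NP}\subseteq\mathsf{BPP}$. If the algorithm is deterministic, then $\mathsf P=\mathsf{NP}$.

*Proof.* We may assume $\gamma\le1/8$. Run the algorithm polynomially many times on the instance above, and accept if Lemma 5.3 ever produces a certificate.

If the game is satisfiable, a successful run has an extension with
$$\frac78+\frac a8\ \ge\ \frac78+\frac{\beta^3}8+\gamma-\frac\gamma4.$$
Thus $a\ge\beta^3+6\gamma$, and we accept. If the game has value at most $\gamma^3/8$, we never accept. Theorem 3(b) completes the proof. ∎

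The theorem also applies to guarantees in expectation. An expected ratio of $\delta+2\gamma$ gives a ratio of at least $\delta+\gamma$ with probability at least $\gamma$.

At ratio $0.9$, with all clauses of length $4$, Theorem 1 leaves about $0.953n$ variables to the solver. Lemma 3.1(c) lowers this to $0.669n$. By Theorem 6, no restriction reaches $0.584n$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

## A Proofs of Lemma 3.2 and Lemma 4.1

*Proof of Lemma 3.2.* When $z=0$, the disjunction $l_1\vee\dots\vee l_j$ is true exactly when the NAE clause $\{l_1,\dots,l_j,z\}$ is satisfied. For $j=1$, this clause is the gadget.

An NAE clause $\{c_1,\dots,c_i\}$ with $i\ge4$ is satisfied exactly when some value of a new variable $w$ satisfies both $\{c_1,c_2,w\}$ and $\{\bar w,c_3,\dots,c_i\}$. For $j\ge2$, repeating this split yields $j-1$ clauses of length $3$. Replace each of them by its three pairs. Exactly two of the pairs are satisfied if the triple is satisfied, and none otherwise. ∎

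*Proof of Lemma 4.1.* Put $w=\lceil1/\gamma\rceil$, so that $M\le wq$. Take a regular multigraph $H$ on $[q]$ whose normalized adjacency matrix $P$ has all nontrivial eigenvalues at most $\lambda=\sqrt{\gamma/w}$ in absolute value. A fixed power of an explicit constant-degree expander with loops will do, and its degree depends only on $\gamma$.

Map the left vertices to $[q]$ with at most $w$ preimages per point. Join each left vertex to the $H$-neighbors of its image. All degrees are bounded in terms of $\gamma$.

Consider a nonempty set of $pq$ left vertices, where $p\le1-\gamma$. Its image $X$ has density $x\ge p/w$. The function $P\mathbf 1_X$ is supported on the neighborhood of $X$. It has mean $x$ and second moment at most $x^2+\lambda^2x$. By the Cauchy–Schwarz inequality, the neighborhood has density at least
$$\frac{x}{x+\lambda^2}\ \ge\ \frac{p}{p+\gamma}\ \ge\ p.$$
Hall's theorem gives the matching. ∎
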